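# SHARP INTERFACE LIMIT OF THE SPECTRALLY TRUNCATED GRAPH GINZBURG-LANDAU FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffuse interface algorithms for graph partitioning are usually run in the span of the first $m$ eigenvectors of the graph Laplacian. Luo and Bertozzi asked why so few eigenvectors are needed. This work answers the question for minimizers on graphs sampled from a $d$-dimensional manifold. After division by a scalar, the truncated Ginzburg-Landau functional is shown to Gamma-converge to the same weighted perimeter as the full functional. This holds however slowly $m$ grows, with no relation between $m$ and the interface parameter, and down to the connectivity scale of the graph. The scalar is the energy of an optimal band-limited transition profile. When the interface is not resolved, the spectral constraint takes over the role of the Dirichlet energy. In that regime we also prove a sharp threshold of $m^{1-1/d}$ labels for semi-supervised learning, and convergence of the truncated Allen-Cahn scheme under a stepsize restriction independent of the graph size. The limit theorem extends to multiclass partitioning.

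**Key words.** diffuse interfaces, spectral truncation, Gamma-convergence, graph Laplacian, semi-supervised learning

**AMS subject classifications.** 49J45, 49Q20, 62H30, 68T10

## 1. Introduction.

The diffuse interface method of Bertozzi and Flenner [4] partitions a data set by minimizing a Ginzburg-Landau functional on a similarity graph. To save computational cost, the minimization is restricted to the span of a few Laplacian eigenvectors. Luo and Bertozzi [19] analyzed the stepsize of the resulting scheme. They closed by asking why so few eigenvectors are needed, whether this is special to classification, and how it can be put in a theoretical framework.

The continuum model is

$$\frac\epsilon2\int|\nabla u|^2+\frac1\epsilon\int W(u),\qquad W(u)=\frac14(u^2-1)^2,$$

which Gamma-converges to $2\sqrt2/3$ times the perimeter [20, 21]. Without truncation, analogous limits are known on grids [25] and on point clouds [15, 24]. An interface has width $\epsilon$, so resolving it in dimension $d$ takes more than $\epsilon^{-d}$ eigenvectors.

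The closest results on truncation show that the discarded modes are negligible. Laux and Lelmi [16] prove in this way that the truncated MBO scheme on $N$ points converges to mean curvature flow. They keep at least $(\log N)^q$ eigenvectors and assume a uniform gap between eigenvalues. Li [18] proves approximate maximum principles for Fourier discretizations. Linear band-limited interpolation is studied in [2].

We show that the discarded modes need not be negligible. Truncation may increase the minimal energy by an unbounded factor, but asymptotically the factor is the same for every partition. Related effects are known in other models: finite differences modify the surface tension [5], and a higher derivative can replace the gradient term [6, 13].

Let $M$ be a smooth, closed, connected submanifold of Euclidean space, of dimension $d\ge2$. Sample $x_1,\dots,x_N$ independently from $\mu=\rho\,\mathrm{vol}$, with $\rho$ smooth and positive. The unnormalized graph Laplacian is

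$$(Lu)_i=\sum_jw_{ij}(u_i-u_j),\qquad w_{ij}=\frac{\eta(|x_i-x_j|/h)}{Nh^{d+2}},\qquad \Big(\frac{\log N}{N}\Big)^{1/d}\ll h\ll1. \tag{1.1}$$

Here $\eta\geq 0$ is nonincreasing, Lipschitz on $[0,1]$ and zero beyond, with $\eta(1/2)>0$ and $\int_{\mathbb R^d}\eta(|z|)z_1^2dz=2$. Write $\langle u\rangle=\frac1N\sum_iu_i$, $\langle u,v\rangle=\langle uv\rangle$ and $\|u\|_N^2=\langle u,u\rangle$. Set

$$E(u)=\langle u,Lu\rangle,\qquad GL(u)=\frac\epsilon2E(u)+\frac1\epsilon\langle W(u)\rangle .$$

Let $\phi_k$ be orthonormal eigenvectors of $L$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Let $V_m=\mathrm{span}\{\phi_1,\dots,\phi_m\}$, and let $P_m$ be the projection onto $V_m$.

On $M$, let $g$ be $\rho^{-1}$ times the induced metric, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The counterparts of $E$ and $L$ are

$$D(f)=\int_M|\nabla f|_g^2\,d\mu,\qquad \Delta f=-\rho^{-1}\mathrm{div}(\rho^2\nabla f).$$

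For $u\in BV(M;\{\pm1\})$ with jump set $J_u$, the perimeter associated with $(g,\mu)$ is

$$\mathrm{Per}(u)=\int_{J_u}\rho^{3/2}\,d\mathcal H^{d-1}.$$

We set $\mathrm{Per}=\infty$ on all other functions. The graph and the manifold are linked by the following known estimates [7, 8, 14], whose derivation is recalled in the Appendix.

**LEMMA 1.1 (Graph-Manifold Comparison).** *Almost surely, for large $N$, there is a partition $M=\bigcup_iU_i$ with $\mathrm{diam}(U_i\cup\{x_i\})=o(h)$ and $N\mu(U_i)=1+o(1)$, uniformly in $i$. Identify $u\in\mathbb R^N$ with the function equal to $u_i$ on $U_i$, and let $Qf$ be the vector of $\mu$-averages of $f$ over the $U_i$. There is a linear map $I:\mathbb R^N\to H^1(M)$ such that, uniformly in $f$ and $u$,*

$$\begin{aligned}E(Qf)&\le(1+o(1))D(f),&\|Qf-f\|^2&\le Ch^2D(f),\\ D(Iu)&\le(1+o(1))E(u),&\|Iu-u\|^2&\le Ch^2E(u).\end{aligned}\tag{1.2}$$

We fix a sample with these properties. In particular $\|u\|_N=(1+o(1))\|u\|$. The parameters $h,\epsilon,m$ depend on $N$, constants do not, and all estimates are meant for large $N$.

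Define the cutoff frequency and the resolution parameter by

$$\Lambda=\sqrt{\lambda_m},\qquad\kappa=\epsilon\Lambda .$$

For $0<\kappa\le\infty$, let $\mathcal A_\kappa$ consist of the $v\in H^1_{loc}(\mathbb R)$ such that $v(\pm\infty)=\pm1$, $v'\in L^2$, and the Fourier transform of $v'$ is supported in $[-\kappa,\kappa]$. The *band-limited surface tension* is

$$\sigma(\kappa)=\inf_{v\in\mathcal A_\kappa}\int_{\mathbb R}\frac12|v'|^2+W(v)\,ds. \tag{1.3}$$

We will see that $\sigma(\kappa)\to2\sqrt2/3$ as $\kappa\to\infty$, and that $\kappa\sigma(\kappa)\to\sigma_0>0$ as $\kappa\to0$.

**THEOREM 1.2 (Main Convergence Result).** *Let $\epsilon\to0$ and $m\to\infty$, with $m\le N$ and*

$$\min\{h/\epsilon,\ mh^d\}\to0. \tag{1.4}$$

*Define $G_N=GL/\sigma(\kappa)$ on $V_m$. Almost surely the following hold.*

1. *Every sequence $u_N\in V_m$ with $\sup_NG_N(u_N)<\infty$ is precompact in $L^2(\mu)$.*
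2. *If $u_N\in V_m$ and $u_N\to u$ in $L^2(\mu)$, then $\liminf G_N(u_N)\ge\mathrm{Per}(u)$.*
3. *For each $u\in BV(M;\{\pm1\})$ there are $u_N\in V_m$ with $u_N\to u$, $\langle u_N\rangle=\int u\,d\mu$ and $G_N(u_N)\to\mathrm{Per}(u)$.*

If $m\ll h^{-d}$, then $\epsilon$ may tend to zero at any rate. No spectral gaps are assumed, and individual eigenvectors need not converge. Some condition like (1.4) is necessary: for $m=N$ and $\epsilon\ll h$, the sign vector of a smooth set has $GL=O(\epsilon/h)$, so the lower bound fails.

**COROLLARY 1.3 (Boundedly Many Eigenvectors Suffice).** *Fix $c\in(-1,1)$ and $\theta>0$. There are $m_0$ and $\epsilon_0$, depending only on $M,\rho,\eta,c,\theta$, with the following property. For each fixed $m\ge m_0$, almost surely for all large $N$ and all $\epsilon\le\epsilon_0$, let $u_N$ minimize $GL$ on $\{u\in V_m:\langle u\rangle=c\}$. Then $\mathrm{sign}(u_N)$ agrees, outside a set of measure at most $\theta$, with a minimizer of $\mathrm{Per}$ subject to $\int u\,d\mu=c$.*

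Remark: This is not an approximation property of $V_m$. If $h\ll\epsilon$ and $\kappa\to0$, the truncated constrained minimum exceeds the full one by a factor of order $1/\kappa$. It is the limiting partition problem that survives truncation, and in this sense the effect is special to classification.

## 2. Spectral Cutoffs: $L^\infty$ Estimates.

Truncation destroys the maximum principle. The purpose of this section is to prove a substitute for smooth cutoffs.

**PROPOSITION 2.1 (Kernel Bounds).** *Let $h\ll r\le1$ and $\chi\in C_c^\infty([0,\infty))$. For every vertex $i$,*

$$\sum_{\lambda_k\le r^{-2}}\phi_k(i)^2\le Cr^{-d}, \tag{2.1}$$

$$\sum_j|\chi(r^2L)_{ij}|\Big(1+\frac{|x_i-x_j|}r\Big)\le C_\chi. \tag{2.2}$$

The proof adapts the argument of Nash [22] and the finite propagation method of [10]. By Lemma 1.1, the degrees satisfy $d_i=\sum_jw_{ij}\asymp h^{-2}$, and a ball of radius $s\ge h$ contains at most $CNs^d$ vertices. Put $q_i(j)=Nw_{ij}/d_i$. Then

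$$0\le q_i\le Ch^{-d},\qquad\langle q_i\rangle=1,\qquad\langle q_i,\phi_k\rangle=(1-\lambda_k/d_i)\phi_k(i). \tag{2.3}$$

**LEMMA 2.2.** *For all $S\ge1$, we have $\sum_{\lambda_k\le S^2}\langle q_i,\phi_k\rangle^2\le CS^d$.*

*Proof.* Let $v\in\mathbb R^N$ and $h\le s\le1$. By (1.2),

$$\|v-e^{-s^2\Delta}v\|\le\|v-Iv\|+sD(Iv)^{1/2}\le CsE(v)^{1/2}.$$

The heat kernel bound on $M$ therefore gives

$$\|v\|_N^2\le C_1s^2E(v)+C_1s^{-d}\langle|v|\rangle^2 .$$

Apply this to $v=e^{-tL}q_i$, for which $\langle|v|\rangle=1$ by the maximum principle. The function $y(t)=\|v\|_N^2$ satisfies $y'=-2E(v)$ and $y\le C_2h^{-d}$, where we may take $C_2\ge2C_1$. As long as $y\ge C_2$, the choice $s=(C_2/y)^{1/d}$ is allowed and gives $y'\le-cy^{1+2/d}$. Hence $y(t)\le Ct^{-d/2}$ for $t\le1$. The sum in the lemma is at most $e^2y(S^{-2})$. □

*Proof.* [Proposition 2.1] Since $r^2d_i\to\infty$, Lemma 2.2 and (2.3) give (2.1). By (2.3) we also have

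$$(\chi(r^2L)v)_i=\langle\chi_i(L)q_i,v\rangle,\qquad\chi_i(\lambda)=\frac{\chi(r^2\lambda)}{1-\lambda/d_i}.$$

Choose a constant $A$ with $L\le Ah^{-2}$. Set $t=h/r$ and $\Theta=\arccos(1-h^2L/A)$. The eigenvalues of $\Theta/t$ are comparable to $r\sqrt{\lambda_k}$. We have $\chi_i(L)=\psi(\Theta/t)$, where

$$\psi(z)=\chi_i\big(Ah^{-2}(1-\cos tz)\big)\quad\text{for }|z|\le\pi/t,$$

and $\psi=0$ elsewhere. These functions are even and form a bounded subset of $C_c^\infty(\mathbb R)$.

Let $p=d+2$. A smooth dyadic decomposition of $\hat\psi$ gives $\psi=\sum_{n\ge0}\psi_n$, where $\psi_n$ is even, $\hat\psi_n$ is supported in $[-2^{n+1},2^{n+1}]$, and

$$|\psi_n(z)|\le C2^{-np}(1+|z|)^{-p}.$$

By Poisson summation, $H_n(\theta)=\sum_{l\in\mathbb Z}\psi_n((\theta+2\pi l)/t)$ is a polynomial in $\cos\theta$ of degree at most $2^{n+1}/t$. On $[-\pi,\pi]$ it is bounded by $C2^{-np}(1+|\theta|/t)^{-p}$, and $\sum_nH_n(\theta)=\psi(\theta/t)$.

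Thus $H_n(\Theta)$ is a polynomial in $L$ of the same degree. Edges have length at most $h$, so $H_n(\Theta)q_i$ is supported within distance $2^{n+2}r$ of $x_i$. Lemma 2.2, summed over dyadic values of $S$, gives

$$\|H_n(\Theta)q_i\|_N\le C2^{-np}r^{-d/2}.$$

By Cauchy-Schwarz, the left side of (2.2) is at most $C\sum_n2^n(2^nr)^{d/2}2^{-np}r^{-d/2}\le C$. □

**COROLLARY 2.3 (Weyl Bounds).** *If $m\to\infty$, then $\Lambda\to\infty$. If also $mh^d\to0$, then $\Lambda\asymp m^{1/d}$.*

*Proof.* Whenever $h\Lambda\to0$, averaging (2.1) over $i$ gives $m\le C\max(1,\Lambda)^d$. In particular $\Lambda$ has no bounded subsequence.

On the span of the first $m$ eigenfunctions of $\Delta$, Weyl's law gives $D(f)\le Cm^{2/d}\|f\|^2$. If $mh^d\to0$, then (1.2) gives $\|Qf\|_N\ge\|f\|/2$ on that span. The min-max principle yields $\Lambda\le Cm^{1/d}$. Hence $h\Lambda\to0$, and the first bound applies. □

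## 3. Coercivity from Truncation: $L^2$ Estimates.

We now show that on $V_m$ the double well controls the Dirichlet energy. This is the reason why no resolution condition is needed.

**PROPOSITION 3.1 (Nonlinear Bernstein Inequality).** *If $\Lambda\to\infty$ and $h\Lambda\to0$, then*

$$E(u)\le C\Lambda^2\langle W(u)\rangle\qquad\text{for all }u\in V_m. \tag{3.1}$$

### 3.1. Transfer to the Manifold.

We need to compare spectral cutoffs on the graph and on $M$, with an error that is small relative to the volume of the interface. This can be done without comparing eigenvectors.

**LEMMA 3.2 (Transfer of Cutoffs).** *Let $r\gg h$, and let $\chi\in C_c([0,\infty))$ equal $1$ near $0$. Suppose that $u\in\mathbb R^N$, $f\in H^1(M)$ and $A>0$, all depending on $N$, satisfy*

$$r^2E(u)+r^2D(f)\le A,\qquad\|u-f\|^2=o(A).$$

*Then $\|\chi(r^2L)u-\chi(r^2\Delta)f\|^2=o(A)$.*

*Proof.* Let $\mathcal R_N=(1+r^2L)^{-1}$ and $\mathcal R=(1+r^2\Delta)^{-1}$. Then $\mathcal R_Nu$ and $\mathcal Rf$ minimize, respectively,

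$$\Psi_N(v)=\|v-u\|_N^2+r^2E(v),\qquad\Psi(z)=\|z-f\|^2+r^2D(z).$$

Both minima are at most $A$. Using (1.2) and $h\ll r$, we find

$$\Psi(I\mathcal R_Nu)\le\Psi_N(\mathcal R_Nu)+o(A)\le\Psi_N(Q\mathcal Rf)+o(A)\le\Psi(\mathcal Rf)+o(A).$$

Since $\Psi(z)-\Psi(\mathcal Rf)\ge\|z-\mathcal Rf\|^2$, this and (1.2) give $\|\mathcal R_Nu-\mathcal Rf\|^2=o(A)$. The resolvents do not increase $E$ or $D$, so we may iterate:

$$\|\mathcal R_N^ju-\mathcal R^jf\|^2=o(A)\quad\text{for each fixed }j. \tag{3.2}$$

Put $t=1/(1+s)$. The function $(1-\chi(s))/(1-t)$ is continuous for $t\in[0,1]$. Given $\beta>0$, there is thus a polynomial $p$ with

$$|1-\chi(s)-(1-t)p(t)|\le\beta(1-t)\le\beta\sqrt s .$$

Replacing $\chi$ by $1-(1-t)p(t)$ changes each of $\chi(r^2L)u$ and $\chi(r^2\Delta)f$ by at most $2\beta\sqrt A$ in norm. Apply (3.2) and let $\beta\to0$. □

**LEMMA 3.3 (Band-Limited Lifting).** *Let $h\Lambda\to0$ and fix $\beta>0$. For each $u\in V_m$ there is a combination $f$ of eigenfunctions of $\Delta$ with eigenvalues at most $(1+\beta)^2\Lambda^2$ such that, uniformly in $u$,*

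$$\|f-u\|^2=o(\Lambda^{-2}E(u)),\qquad D(f)=(1+o(1))E(u).$$

*Proof.* Take $0\le\chi\le1$ equal to $1$ on $[0,1]$ and supported in $[0,(1+\beta)^2]$. Set $f=\chi(\Lambda^{-2}\Delta)Iu$. Since $\chi(\Lambda^{-2}L)u=u$, Lemma 3.2 gives the first assertion. The upper bound for $D(f)$ follows from (1.2). For the lower bound, write $u=P_mQf+P_m(u-Qf)$ to obtain

$$E(u)^{1/2}\le E(Qf)^{1/2}+\Lambda\|u-Qf\|_N\le(1+o(1))D(f)^{1/2}+o(E(u)^{1/2}).\quad\square$$

### 3.2. Proof of Proposition 3.1.

Let $\omega(z)$ be the distance from $z$ to the wells, so that $\omega^2\le4W$. We use a nonlinear interpolation inequality of the type introduced in [11, 12, 13].

**LEMMA 3.4.** *On a Euclidean ball $B$ of radius $s$, in any fixed dimension,*

$$\int_B|\partial f|^2\le Cs^{-2}\int_B\omega(f)^2+Cs^2\int_B|\partial^2f|^2 .$$

*Proof.* First let $f=p$ be affine and nonconstant. The set $\{\omega(p)<cs|\partial p|\}$ lies in one slab of width $O(cs)$ for each well. For small $c$ it occupies at most half of $B$, which proves the inequality.

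In general, Poincaré's inequality gives an affine $p$ with

$$\|f-p\|_{L^2(B)}+s\|\partial f-\partial p\|_{L^2(B)}\le Cs^2\|\partial^2f\|_{L^2(B)}.$$

The result follows because $\omega$ is 1-Lipschitz. □

*Proof.* [Proposition 3.1] Take $f$ from Lemma 3.3 with $\beta=1$. Sum Lemma 3.4 over a cover of $M$ by coordinate balls of radius $s$ with bounded overlap. The elliptic $H^2$ estimate gives

$$D(f)\le Cs^{-2}\|\omega(f)\|^2+Cs^2\big(\|\Delta f\|^2+D(f)\big).$$

Since $\|\Delta f\|^2\le4\Lambda^2D(f)$, the last term can be absorbed when $s=c/\Lambda$ with $c$ small. Hence

$$E(u)\le C\Lambda^2\|\omega(f)\|^2\le C\Lambda^2\|\omega(u)\|^2+o(E(u)).\quad\square$$

## 4. Sharp Interface Limit under Spectral Truncation.

In this section we prove Theorem 1.2. The effective width of an interface is

$$\delta=\max\{\epsilon,\Lambda^{-1}\}.$$

By (1.4) and Corollary 2.3, we have $h\ll\delta\ll1$. Put $a=\epsilon/\delta=\min(1,\kappa)$ and $b=\delta\Lambda=\max(1,\kappa)$, and define

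$$F_N(u)=a\,GL(u)=\frac{a^2\delta}2E(u)+\frac1\delta\langle W(u)\rangle,\qquad T(a,b)=\inf_{v\in\mathcal A_b}\int_{\mathbb R}\frac{a^2}2|v'|^2+W(v).$$

A change of variables shows that $\tau(\kappa):=T(a,b)$ equals $a\sigma(\kappa)$. Thus $G_N=F_N/\tau(\kappa)$.

### 4.1. Surface Tension and Compactness.

**LEMMA 4.1 (Surface Tension).** *The function $\tau$ is finite, positive and continuous on $[0,\infty]$.*

*Proof.* Suitable primitives of band-limited Schwartz functions show that $T$ is finite. Replacing $v(s)$ by $v(s/t)$ gives

$$T(a,b)\le T(a,b/t)\le t\,T(a,b),\qquad t\ge1. \tag{4.1}$$

So $T$ is continuous in $b<\infty$. For $b=\infty$, convolve a nearly optimal $v$ with a band-limited Schwartz approximate identity. The difference from $v$ tends to zero in $H^1(\mathbb R)$, so the energies converge.

If $v\in\mathcal A_1$, then $\|v''\|_2\le\|v'\|_2$. Summing Lemma 3.4 over short intervals gives $\|v'\|_2^2\le C\int W(v)$. Hence

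$$T(a,1)\le(1+C|a^2-a'^2|)\,T(a',1),$$

which proves continuity in $a$. Finally, any path between the wells satisfies $c\le\int\sqrt{2W(v)}\,|v'|$. This gives $T(1,\infty)>0$. On $\mathcal A_1$ the right side is at most $C\int W(v)$, so $\sigma_0:=T(0,1)>0$. □

It suffices to prove Theorem 1.2 along a further subsequence of any given subsequence. We therefore assume that $\kappa\to\kappa_*\in[0,\infty]$, $a\to a_*$ and $b\to b_*$. By Lemma 4.1, we must show that the limit of $F_N$ is $T(a_*,b_*)\,\mathrm{Per}$.

**LEMMA 4.2 (A Priori Bounds).** *Let $u\in V_m$ and $F_N(u)\le A$. Then $\delta E(u)\le C_A$, and there is $\tilde u\in BV(M;\{\pm1\})$ with*

$$\mathrm{Per}(\tilde u)\le C_A,\qquad\|u-\tilde u\|^2\le C_A\delta .$$

*Proof.* The first bound is immediate if $\kappa\ge1$. If $\kappa<1$, then $\delta=1/\Lambda$, and it follows from (3.1).

Thus $f=Iu$ satisfies $D(f)\le C/\delta$, $\|f-u\|^2=o(\delta)$ and $\|\omega(f)\|^2\le C\delta$. The set $\{\omega(f)\ge1/4\}$ has measure $O(\delta)$, so the integral of $|\nabla f|_g$ over it is bounded. By the coarea formula, there is $t\in(1/4,1/2)$ such that $\{|f-z|<t\}$ has bounded perimeter for each well $z$. Put $\tilde u=z$ on that set, and give $\tilde u$ one fixed well value on the rest of $M$. Then $|f-\tilde u|\le C\omega(f)$. □

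Compactness in $BV$ now proves part 1 of Theorem 1.2. It also shows that every limit point lies in $BV(M;\{\pm1\})$.

### 4.2. The Lower Bound.

The spectral constraint is nonlocal, so it cannot be restricted directly to a line. We replace it by bounds on derivatives of all orders. These bounds are local, and they recover the constraint after blow-up.

**LEMMA 4.3 (One-Dimensional Lower Bound).** *On a bounded interval, let $f_N\in H^1$ converge in $L^2$ to a $BV$ function $u$ with values in the wells. Let $\int|u_N-f_N|^2=o(\delta)$. Let $0<B\le\infty$, and suppose that*

$$\limsup_N\ \delta^{2j+1}\int|f_N^{(j+1)}|^2\le C(j+1)^2B^{2j}\qquad(j\ge0), \tag{4.2}$$

*with $C$ independent of $j$. If $B=\infty$, only $j=0$ is required. Then*

$$\liminf_N\int\frac{a^2\delta}2|f_N'|^2+\frac1\delta W(u_N)\ \ge\ T(a_*,B)\,\#J_u .$$

*Proof.* We may assume that the integrals converge to a finite limit. Then $\int\omega(f_N)^2\le C\delta$.

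Call $t$ bad if $\omega(f_N(t))\ge1/2$. By (4.2) with $j=0$, each bad point lies in an interval of length $c\delta$ on which $\omega(f_N)\ge1/4$. Hence a $\delta$-separated set of bad points has bounded cardinality. Pass to a subsequence and merge points at distance $O(\delta)$. The bad set is then covered by a fixed number of intervals of length $O(\delta)$, whose centers converge and have mutual distances $\gg\delta$.

Outside these intervals, the well nearest to $f_N$ is locally constant. So for each jump point of $u$, one of the intervals converges to that point and has different wells on its two sides. Let $t_N$ be its center.

The functions $f_N(t_N+\delta s)$ are bounded in $H^1_{loc}(\mathbb R)$. Along a subsequence they converge weakly and locally uniformly to some $v$, and $u_N(t_N+\delta s)\to v$ almost everywhere. Since $v'$ and $\omega(v)$ lie in $L^2$, the function $v$ tends to a well at each end. By the choice of the interval, these two wells differ.

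If $B<\infty$, then (4.2) gives $\|v^{(j+1)}\|_2^2\le C(j+1)^2B^{2j}$ for every $j$. By Plancherel's theorem, $\widehat{v'}$ vanishes outside $[-B,B]$. So in all cases $v\in\mathcal A_B$, up to reflection.

Weak lower semicontinuity and Fatou's lemma now give energy at least $T(a_*,B)$ in every neighborhood of the jump point. Sum over the jump points. □

*Proof.* [Theorem 1.2, part 2] We may assume that $F_N(u_N)$ converges to a finite limit. Fix $\beta>0$ and put $B=(1+\beta)b_*$. If $\kappa_*=\infty$, let $f_N=Iu_N$. Otherwise $h\Lambda=bh/\delta\to0$, and we let $f_N$ be the lifting from Lemma 3.3. In both cases Lemma 4.2 gives

$$\|f_N-u_N\|^2=o(\delta),\qquad D(f_N)\le(1+o(1))E(u_N)\le C/\delta. \tag{4.3}$$

(Step 1) We bound the derivatives of $f_N$ when $\kappa_*<\infty$. Let $\nabla$ be the covariant derivative of $g$, and take adjoints in $L^2(\mu)$. The operators $(\nabla^{j+1})^*\nabla^{j+1}$ and $\Delta^{j+1}$ are symmetric, annihilate constants, and have the same principal symbol. For $j\ge1$ and $f$ of mean zero, their quadratic forms thus differ by at most $C_j\|f\|_{H^{j+1}}\|f\|_{H^j}$.

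Elliptic regularity and the spectral support of $f_N$ give

$$\Big\|f_N-\int f_N\,d\mu\Big\|_{H^i}\le C_i\Lambda^{i-1}D(f_N)^{1/2}\qquad(i\ge1).$$

Since $\Lambda\to\infty$, it follows that for each fixed $j\ge0$,

$$\int_M|\nabla^{j+1}f_N|_g^2\,d\mu\le(1+o(1))\big((1+\beta)\Lambda\big)^{2j}D(f_N).$$

Let $O$ be a coordinate ball, and let $\nu\neq0$ be a constant vector with $|\nu|_g\le1$ on $O$. There we have

$$|\partial_\nu^{j+1}f|\le|\nabla^{j+1}f|_g+C_j\sum_{1\le i\le j}|\nabla^if|_g.$$

The lower order terms gain a factor $\Lambda^{-1}$. Therefore, with $C$ independent of $j$,

$$\limsup_N\ \delta^{2j+1}\int_O|\partial_\nu^{j+1}f_N|^2dx\le CB^{2j}. \tag{4.4}$$

(Step 2) We slice $O$ into the segments $O_y=\{t:y+t\nu\in O\}$, with $y\perp\nu$. Define

$$S_N(y)=\sum_{j=0}^{j_N}\frac{\delta^{2j+1}}{(j+1)^2B^{2j}}\int_{O_y}|\partial_\nu^{j+1}f_N|^2dt .$$

By (4.4), we can let $j_N\to\infty$ so slowly that $\int S_N\,dy\le C$. If $B=\infty$, we keep only the term $j=0$.

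By (4.3), after passing to a subsequence, the convergence hypotheses of Lemma 4.3 hold on almost every segment. Let $e_N(y)$ be the energy of that lemma on $O_y$, and fix $\theta>0$. Along any subsequence on which $e_N(y)+\theta S_N(y)$ is bounded, (4.2) holds. Hence, for almost every $y$,

$$\liminf_N\big(e_N(y)+\theta S_N(y)\big)\ge T(a_*,B)\,\#J_{u|O_y}.$$

Write $d\mu=\varpi\,dx$ in coordinates, and define the measures

$$\mathbf e_N=\Big(\frac{a^2\delta}2|\nabla f_N|_g^2+\frac1\delta W(u_N)\Big)\mu .$$

Apply Fatou's lemma in $y$, let $\theta\to0$, and use the slicing formula for jump sets [1, Section 3.11]. With $n$ the coordinate normal to $J_u$, we get

$$\liminf_N\mathbf e_N(O)\ge T(a_*,B)\,\inf_O\varpi\int_{O\cap J_u}|\nu\cdot n|\,d\mathcal H^{d-1}. \tag{4.5}$$

(Step 3) We optimize the direction. We may assume from the start that $\mathbf e_N$ converges weakly to a measure $\mathbf e$. By (4.3), $\mathbf e(M)\le\lim F_N(u_N)$.

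Differentiate (4.5) with respect to $\mathcal H^{d-1}$ on $J_u$, for $\nu$ in a countable dense set. At almost every point of $J_u$, the density of $\mathbf e$ is at least

$$T(a_*,B)\,\varpi\sup_{|\nu|_g<1}|\nu\cdot n|.$$

The factor after $T(a_*,B)$ is the density of $\mathrm{Per}$ in coordinates. So $\mathbf e(M)\ge T(a_*,B)\,\mathrm{Per}(u)$. Let $\beta\to0$ and use (4.1). □

### 4.3. The Upper Bound.

We place a nearly optimal profile along the interface and apply a smooth spectral cutoff. The profile is chosen to leave some room below the frequency $\Lambda$, so that the cutoff changes it very little.

*Proof.* [Theorem 1.2, part 3] Constants belong to $V_m$, so assume that $u$ is not constant. Sets of finite perimeter can be approximated, in measure and in perimeter, by smooth sets of the same volume [20]. By a diagonal argument, we may assume that $\{u=1\}$ is smooth. It then suffices to reach the limit energy up to an arbitrarily small error.

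(Step 1) We choose the profile. By continuity of $T$ in $b$, there are $b_1<b_*$ and $v\in\mathcal A_{b_1}$ whose energy is as close to $T(a_*,b_*)$ as we wish. This $v$ is bounded, $v-\mathrm{sign}\in L^2$, and $\|v^{(j+1)}\|_2\le b_1^j\|v'\|_2$.

Fix $b_1<b_2<b_3<b_*$ and a smooth $0\le\chi\le1$, equal to $1$ on $[0,b_2^2]$ and supported in $[0,b_3^2]$. Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set

$$v_R(s)=\zeta(s/R)v(s)+(1-\zeta(s/R))\,\mathrm{sign}(s).$$

Then $\|v_R\|_\infty\le\|v\|_\infty$, and $v_R-v\to0$ in every $H^j(\mathbb R)$ as $R\to\infty$.

(Step 2) We transplant the profile to $M$. Let $\mathrm{sd}$ be the signed $g$-distance to $J_u$, positive on $\{u=1\}$. For any $t_N\to0$, put

$$f_N=v_R\big((\mathrm{sd}-t_N)/\delta\big).$$

Then $f_N\to u$. For $j\ge1$, the function $(\delta^2\Delta)^jf_N$ equals $(-1)^jv_R^{(2j)}((\mathrm{sd}-t_N)/\delta)+O(\delta)$ on a tube of width $O(\delta)$, and it vanishes elsewhere. Since $|\nabla\mathrm{sd}|_g=1$, the coarea formula gives

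$$\begin{gathered}\delta D(f_N)\to\mathrm{Per}(u)\|v_R'\|_2^2,\qquad\frac1\delta\int W(f_N)\,d\mu\to\mathrm{Per}(u)\int W(v_R),\\ \frac1\delta\|(\delta^2\Delta)^jf_N\|^2\to\mathrm{Per}(u)\|v_R^{(2j)}\|_2^2 .\end{gathered}\tag{4.6}$$

Let $\beta_R=\limsup_N\delta^{-1}\|f_N-\chi(\delta^2\Delta)f_N\|^2$. From $1-\chi(s)\le(s/b_2^2)^j$ and (4.6), we obtain

$$\limsup_{R\to\infty}\beta_R\le\mathrm{Per}(u)\,b_2^{-4j}b_1^{4j-2}\|v'\|_2^2 .$$

As $j$ is arbitrary, $\beta_R\to0$.

(Step 3) We pass to the graph. Set $u_N=\chi(\delta^2L)Qf_N$. Since $b_3/\delta<\Lambda$ for large $N$, we have $u_N\in V_m$. By (1.2) and Lemma 3.2 with $r=\delta$ and $A=C\delta$,

$$E(u_N)\le(1+o(1))D(f_N),\qquad\limsup_N\delta^{-1}\|u_N-f_N\|^2\le\beta_R .$$

By (2.2), $\|u_N\|_\infty\le C_\chi\|v\|_\infty$, and this bound is independent of $R$. Since $\sqrt W$ is locally Lipschitz,

$$\limsup_N\big(\delta^{-1}\langle W(u_N)\rangle\big)^{1/2}\le\Big(\mathrm{Per}(u)\int W(v_R)\Big)^{1/2}+C\beta_R^{1/2},$$

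with $C$ independent of $R$. Taking $R$ large gives the required energy bound.

It remains to choose $t_N$. We have $\langle u_N\rangle=\langle Qf_N\rangle$, which is continuous in the shift. For a fixed small shift $t$, it tends to $2\mu(\mathrm{sd}>t)-1$, which is strictly decreasing in $t$. The intermediate value theorem gives $t_N\to0$ with $\langle u_N\rangle=\int u\,d\mu$. □

*Proof.* [Corollary 1.3] The proof of Theorem 1.2 uses only the form of the weights and the conclusions of Lemma 1.1. It therefore applies to any sequence of point clouds with those properties.

Suppose the corollary fails with $m_0=j$ and $\epsilon_0=1/j$, for every $j$. We can then select offending graphs with $m_j\ge j$ and $\epsilon_j\le1/j$, so large that $m_jh^d$ and all the $o(1)$ terms of Lemma 1.1 are below $1/j$. By Theorem 1.2, a subsequence of the offending minimizers $u_j$ converges to a constrained minimizer $u$ of $\mathrm{Per}$. This is a contradiction, because $\mu(\mathrm{sign}\,u_j\ne u)\le\|u_j-u\|^2$. □

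## 5. Results for Semi-Supervised Learning.

Throughout this section we work with few eigenvectors:

$$m\to\infty,\qquad mh^d\to0,\qquad\kappa=O(1). \tag{5.1}$$

Then Theorem 1.2 applies, and $\delta\asymp\Lambda^{-1}\asymp m^{-1/d}$.

### 5.1. A Sharp Threshold for the Number of Labels.

Let $\bar y:M\to[-1,1]$ be a Borel function. Given the sample, draw independent pairs $(i_s,y_s)$ for $s=1,\dots,\ell$. Here $i_s$ is a uniform vertex, and $y_s\in\{\pm1\}$ has conditional mean $\bar y(x_{i_s})$. Fix $\gamma>0$ and define

$$\mathcal J_N(u)=G_N(u)+\frac\gamma{4\ell}\sum_{s=1}^\ell(u(i_s)-y_s)^2,\qquad\mathcal J(u)=\mathrm{Per}(u)+\gamma\int\frac{1-u\bar y}2\,d\mu .$$

The last integral is the misclassification probability of $u$.

**THEOREM 5.1 (Label Threshold).** *Assume (5.1), and let $u_N$ minimize $\mathcal J_N$ on $V_m$. For almost every sample, the following limits hold in probability.*

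1. *If $\ell\gg m^{1-1/d}$, then $\min\mathcal J_N\to\min\mathcal J$, and the $L^2$ distance from $u_N$ to the set of minimizers of $\mathcal J$ tends to zero.*
2. *If $\ell\ll m^{1-1/d}$, then $\min\mathcal J_N\to0$ and $\min_\pm\|u_N\mp1\|\to0$, whatever $\bar y$ is.*

*Proof.* (Part 1) Since $\mathcal J_N(1)\le\gamma$, all minimizers lie in $\mathcal F=\{u\in V_m:G_N(u)\le\gamma\}$. We first show that the spectrum of such functions decays.

Let $\Pi_0$ project onto the eigenvectors in $V_m$ with $\lambda_k\le1$. Let $\Pi_j$ project onto those with $4^{j-1}<\lambda_k\le4^j$. Only indices with $2^j<2\Lambda$ occur, and $\mathrm{rank}\,\Pi_j\le C2^{jd}$ by (2.1).

Given $u\in\mathcal F$, mollify the function $\tilde u$ of Lemma 4.2 at scale $r=2^{-j}\ge c\delta$. This gives $f$ with $\|f-\tilde u\|^2\le Cr$ and $D(f)\le C/r$. Therefore, for $j\ge1$,

$$\|\Pi_ju\|_N\le\|u-Qf\|_N+2rE(Qf)^{1/2}\le C2^{-j/2}.$$

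The final bound also holds for $j=0$. Let $\xi_s$ be independent random signs. Cauchy-Schwarz in each spectral block gives

$$\mathbb E\sup_{u\in\mathcal F}\Big|\frac1\ell\sum_s\xi_su(i_s)\Big|\le C\sum_j2^{-j/2}\Big(\frac{2^{jd}}\ell\Big)^{1/2}\le C\Big(\frac{m^{1-1/d}}\ell\Big)^{1/2}\to0. \tag{5.2}$$

Let $[z]$ denote $z$ clipped to $[-1,1]$. The loss $([z]-y)^2/4$ is 1-Lipschitz in $z$, equals $1/4$ at $z=0$, and does not exceed $(z-y)^2/4$. We use symmetrization and contraction [17]. They bound the expected supremum over $\mathcal F$ of the deviation of the empirical clipped loss from its mean by four times the left side of (5.2).

By the law of large numbers, the step functions with values $\bar y(x_i)$ converge weakly in $L^2(\mu)$ to $\bar y$. Hence, if vectors converge in $L^2$ to a $\{\pm1\}$-valued $u$, their mean losses converge to $\int(1-u\bar y)/2\,d\mu$, with or without clipping.

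Pass to a subsequence along which the uniform deviation tends to zero almost surely. By Theorem 1.2, the minimizers are precompact, and $\liminf\mathcal J_N(u_N)\ge\mathcal J(u)$ along any subsequence with limit $u$.

Conversely, take a recovery sequence for a minimizer of $\mathcal J$. It does not depend on the labels. Its empirical clipped loss has variance $O(1/\ell)$, and clipping changes its loss by $o(1)$ in expectation. Hence $\min\mathcal J_N\le\min\mathcal J+o(1)$ in probability. Together these bounds prove part 1.

(Part 2) We fit the labels with small droplets. Choose $R\to\infty$ with $\ell R^d\delta^{d-1}\to0$. Let $Z$ be the set of points labeled $-1$, and put

$$f=\big[\mathrm{dist}(\cdot,Z)/(R\delta)-3\big],\qquad u=\chi(\delta^2L)Qf .$$

Here $0\le\chi\le1$ is smooth and supported in $[0,1/2]$, with $\chi(0)=1$. Then $u\in V_m$, and $\|u\|_\infty\le C$ by (2.2). Consequently,

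$$F_N(u)\le C\delta D(f)+C\delta^{-1}\|f-1\|^2\le C\ell R^d\delta^{d-1}\to0 .$$

Suppose that no other label lies within $6R\delta$ of $x_{i_s}$. Then $Qf=y_s$ at all vertices within $R\delta$ of $x_{i_s}$. The rows of $\chi(\delta^2L)$ sum to one, so (2.2) gives $|u(i_s)-y_s|\le C/R$. The expected fraction of the remaining labels is at most $C\ell(R\delta)^d\to0$.

Hence $\min\mathcal J_N\to0$ in probability, and so $G_N(u_N)\to0$. By Theorem 1.2, every limit point has zero perimeter. It is constant because $M$ is connected. □

Remark: Truncation can therefore be necessary. For $m=N$, flipping one vertex costs $O(\epsilon/(Nh^2))$. If $h\ll\epsilon\ll1$ and $\ell=O(Nh^2)$, the full model thus has asymptotically constant minimizers. With the same $\epsilon$ and any $\ell\to\infty$, part 1 applies when $m$ grows slowly enough.

### 5.2. A Stepsize Independent of the Graph Size.

Write $\epsilon\sigma(\kappa)\mathcal J_N=H=\frac{\epsilon^2}2E+H_2$, where

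$$H_2(u)=\langle W(u)\rangle+\frac{\gamma'}\ell\sum_s(u(i_s)-y_s)^2,\qquad\gamma'=\frac{\delta\tau(\kappa)\gamma}4\le C .$$

With $\theta=dt/\epsilon$ and gradients taken in $\langle\cdot,\cdot\rangle$, the truncated Allen-Cahn scheme is

$$u^{k+1}=P_m(1+\theta\epsilon^2L)^{-1}\big(u^k-\theta\nabla H_2(u^k)\big). \tag{5.3}$$

The restriction in [19] for general graphs is $dt=O(N^{-1})$. It is argued heuristically there that $N$ should play no role for sampled data. Proposition 2.1 confirms this.

**PROPOSITION 5.2 (Convergence of the Scheme).** *Assume (5.1). There is $c>0$ such that, if $dt\le c\epsilon/m$, $u^0\in V_m$ and $\|u^0\|_N\le1$, then (5.3) decreases $\mathcal J_N$ and converges to a stationary point of $\mathcal J_N$ on $V_m$.*

*Proof.* By (2.1), $\|v\|_\infty\le C\sqrt m\,\|v\|_N$ on $V_m$. So $H(u^0)\le Cm$.

Suppose that $H(u^k)\le H(u^0)$, so that $\langle(u^k)^4\rangle\le Cm$. Take a smooth cutoff $\chi$ equal to $1$ on $[0,1]$. The matrix $\chi(\Lambda^{-2}L)$ fixes $u^k$. By Proposition 2.1, its absolute row sums are bounded and its entries are $O(m/N)$. Jensen's inequality gives

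$$\|u^k\|_\infty^4\le Cm\langle(u^k)^4\rangle\le Cm^2 .$$

It follows that $\|P_m\nabla H(u^k)\|_N\le Cm$. For small $c$ we get $\|u^{k+1}-u^k\|_N\le1$, and hence $\|u^{k+1}\|_\infty\le C\sqrt m$. The Hessian of $H_2$ on $V_m$ is thus at most $Cm$ on the segment between the two iterates. As in [19, Proposition 3.2], convexity of $E$ and Taylor's formula give

$$H(u^k)-H(u^{k+1})\ge(\theta^{-1}-Cm)\|u^{k+1}-u^k\|_N^2 .$$

For small $c$ the coefficient is positive, which closes the induction.

For fixed $N$, the iterates are bounded and satisfy this sufficient decrease condition. By (5.3), $\|P_m\nabla H(u^{k+1})\|_N$ is bounded by a multiple of $\|u^{k+1}-u^k\|_N$. For a polynomial $H$, these three properties imply convergence to a stationary point [3, Theorem 2.9]. □

## 6. Results for Multiclass Classification.

For $K$ classes, let $u$ take values in $\mathbb R^K$, with each component in $V_m$. We use the potential of [19],

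$$W(z)=\prod_{p=1}^K|z-e_p|^2 .$$

Define $\sigma$ by (1.3), with profiles joining $e_1$ to $e_2$. By symmetry, every pair of wells gives the same value. For $u\in BV(M;\{e_1,\dots,e_K\})$, define $\mathrm{Per}(u)$ by the same integral over $J_u$ as before.

**THEOREM 6.1 (Multiclass Convergence).** *Theorem 1.2 holds for the multiclass functional, with the condition on the mean omitted from part 3.*

*Proof.* The proofs of Proposition 3.1, Lemmas 4.1–4.3 and the lower bound apply to vector-valued functions. They use only the following facts: the wells are finite in number and more than distance $1$ apart, $\omega^2\le CW$, $\sqrt W$ is locally Lipschitz, and all pairs of wells have the same surface tension.

Steps 1 and 3 of the upper bound also carry over. It remains to construct $f_N\to u$ that satisfies (4.6) and is bounded independently of $R$. Because of junctions, we use mollification in place of the signed distance, in the spirit of [23].

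For $p<q$, obtain a profile $v_R^{pq}$ from $e_p$ to $e_q$ by permuting the coordinates of $v_R$. Take a smooth radial kernel that is positive exactly on the open ball of radius $3R$. Let $z_N(x)$ be the $\mu$-average of $u$ against this kernel, evaluated at $\mathrm{dist}_g(x,\cdot)/\delta$.

For a flat interface between $e_p$ and $e_q$, the average at signed distance $\delta s$ is $(1-\alpha(s))e_p+\alpha(s)e_q$. Here $\alpha:(-3R,3R)\to(0,1)$ is a diffeomorphism. A partition of unity gives a smooth map $\Phi:\mathbb R^K\to\mathbb R^K$ such that $|\Phi|\le\|v\|_\infty$, $\Phi=e_p$ near $e_p$, and

$$\Phi\big((1-\alpha(s))e_p+\alpha(s)e_q\big)=v_R^{pq}(s).$$

Set $f_N=\Phi(z_N)$. Then $f_N\to u$ in $L^2$.

Let $Y_N$ be one of $W(f_N)$, $\delta^2|\nabla f_N|_g^2$ and $|(\delta^2\Delta)^jf_N|^2$. It is bounded uniformly in $N$. Let $P$ be the measure $\rho^{3/2}\mathcal H^{d-1}$ on $J_u$, and let $B_x$ be the $g$-ball of radius $3R\delta$ about $x$.

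If $Y_N(x)\ne0$, then $z_N(x)$ is at least a fixed distance from all wells. So no phase almost fills $B_x$, and the relative isoperimetric inequality gives $P(B_x)\ge c\delta^{d-1}$. By Fubini's theorem, with the convention $0/0=0$,

$$\frac1\delta\int Y_N\,d\mu=\int\Big(\int_{B_y}\frac{Y_N(x)}{\delta P(B_x)}\,d\mu(x)\Big)dP(y),$$

and the inner integral is uniformly bounded.

At $P$-almost every $y$, the blow-ups of $u$ and $P$ converge to those of a flat interface between two wells [1]. In normal coordinates at scale $\delta$, the function $z_N$ then converges smoothly on compact sets. So $Y_N$ converges to the corresponding expression $Y(s)$ in $v_R^{pq}$.

The measures $\mu$ and $P$ have the same density $\rho^{1+d/2}$ with respect to $g$-volume and $g$-area. In the flat limit, the slice of $B_y$ at height $s$ has the same area as the part of the interface inside a ball centered at that height. The inner integral therefore tends to $\int Y(s)\,ds$. Dominated convergence gives (4.6). □

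## 7. Discussion.

For data sampled from a manifold, spectral truncation changes the surface tension of the Ginzburg-Landau model and leaves its limiting geometry unchanged. The interface has width $\max\{\epsilon,\lambda_m^{-1/2}\}$, and the nonlinear Bernstein inequality supplies the coercivity when the Dirichlet term is too weak to do so. The number of eigenvectors needed for a balanced partition of given accuracy is thus independent of the graph size and of $\epsilon$. With labels, the fidelity weight should be scaled by $\sigma(\kappa)$. In the regime (5.1), keeping many more than $\ell^{d/(d-1)}$ eigenvectors destroys consistency.

Several questions remain. Our limit theorems concern energies and their minimizers. They do not identify the stationary point selected by (5.3), or the limiting motion of an unresolved interface. The proofs use compactness and give no rate in $m$. We have also not treated the critical regime $\ell\asymp m^{1-1/d}$, normalized Laplacians, or eigenvectors computed by the Nyström extension.

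## 8. Appendix.

*Proof.* [Lemma 1.1] We follow [7, 8, 14]. Choose $(\log N/N)^{1/d}\ll t\ll h$, and take the Voronoi cells of a maximal $t$-separated subset of $M$. By Chernoff's bound and the Borel-Cantelli lemma, every cell $U$ contains $(1+o(1))N\mu(U)$ sample points. Divide each cell into parts of equal measure, one for each of its points. These parts are the $U_i$.

Define the nonlocal energy

$$E_r(f)=\frac1{2r^{d+2}}\iint\eta\Big(\frac{\mathrm{dist}_M(x,y)}r\Big)|f(x)-f(y)|^2\,d\mu(x)\,d\mu(y).$$

Let $x\in U_i$ and $y\in U_j$ be at distance $O(h)$. Then $\mathrm{dist}_M(x,y)$ and $|x_i-x_j|$ differ by at most $\theta h$, where $\theta=o(1)$. Put $r_\pm=(1\pm4\theta)h$. We compare the kernels using monotonicity of $\eta$ when $|x_i-x_j|\ge h/4$, and its continuity and positivity otherwise. Together with Jensen's inequality, this gives

$$E(Qf)\le(1+o(1))E_{r_+}(f),\qquad E_{r_-}(u)\le(1+o(1))E(u).$$

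It is proved in [14], following [7], that for small $r$ there is a linear smoothing operator $\mathcal S_r$ such that

$$E_r(f)\le(1+Cr)D(f),\qquad D(\mathcal S_rf)\le(1+Cr)E_r(f),\qquad\|\mathcal S_rf-f\|^2\le Cr^2E_r(f).$$

Taking $I=\mathcal S_{r_-}$ gives three of the four estimates in (1.2). For the last, compare $f$ on $U_i$ with its average over the ball of radius $h/4$ about $x_i$. This gives $\|Qf-f\|^2\le Ch^2E_h(f)\le Ch^2D(f)$. □
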